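# What the Aggregator Can Learn from Federated Delayed Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning can be run so that the aggregator sees only averages of the local models. In the `FedDelAvg` algorithm of Lin, Brinton and Michelusi, each device blends a delayed global model into its own with weight $\alpha$, and a fixed learning rate leaves a nonvanishing optimality gap. We ask what the averages reveal to an aggregator that chooses the common broadcast and may restart training, but cannot modify the devices or observe any one of them. For convex, Lipschitz, smooth losses and every $\alpha\in(0,1)$, we give an exact answer. The averages determine every local loss, up to additive constants, relabeling, and the exchange of summands that act on orthogonal subspaces. This holds for every delay and every learning rate below $2/\beta$. As a consequence, the aggregator can make the optimality gap arbitrarily small. For $\alpha=1$, which is federated averaging, no aggregator can do so.

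## I. Introduction

Federated learning (FL) trains a model on data that remain at edge devices. In `FedAvg` [2], each device replaces its model with a broadcast, takes several gradient steps, and contributes the result to an average. Secure aggregation [3] ensures that the cloud sees only this average. When the local losses differ, the local steps bias the limit away from the global optimum, an effect known as client drift.

Lin, Brinton and Michelusi [1] introduced `FedDelAvg` for networks in which the broadcast arrives $\Delta$ steps late. A device gives the broadcast weight $\alpha$ and keeps weight $1-\alpha$ on its own model. Their bound on the optimality gap does not vanish with time. It is minimized at $\alpha=1$ when there is no delay or when the data are sufficiently dissimilar.

The weight has a second effect. When $\alpha<1$, each device remembers earlier rounds, and this memory passes through its own gradient steps before it is averaged. We ask how much the memory tells the cloud. In particular, is the optimum lost in the averaging, or does the usual aggregation rule merely fail to find it?

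#### 1) Related work

Two lines of work bear on this question.

**Client drift.** The biased limit of local gradient descent is described in [4], [5], and convergence bounds appear in [6], [7]. Recently, [8] found the exact trade-off between bias and conditioning for stateless local updates on quadratics. Exact corrections such as FedSplit [4] and SCAFFOLD [9] change the device update. Richardson–Romberg extrapolation [10] runs the devices at two learning rates and cancels the first-order bias. Server optimizers [11] leave the devices alone, but work with a surrogate vector field [5], [12]. We remove the whole bias with the device update and learning rate fixed.

**Leakage from aggregates.** Known attacks on secure aggregation use varying participation [13], different models for different devices [14], a modified architecture [15], or ReLU layers together with a prior on the data [16]. Our setting has full participation, one common broadcast, and no parametric form for the losses. Observing many systems through a common input and an averaged output is also a theme of ensemble control [17], where the family of dynamics is known. We know of no earlier identification theorem for arbitrary convex losses in this setting.

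#### 2) Outline of contributions

We formulate `FedDelAvg` with an arbitrary aggregator (Section II). We then characterize the populations of devices that it can distinguish, and determine when its optimality gap can vanish (Section III). Finally, we obtain exact identification in finitely many rounds for logistic regression, and an explicit, dimension-free gradient estimator for least squares (Section IV).

## II. `FedDelAvg` with an Arbitrary Aggregator

This section specifies what the cloud controls and what it observes.

### A. Edge Network Model

A *population* consists of $N$ devices with losses $F_i:\mathbb R^m\to\mathbb R$ and weights $\rho_i\ge0$ that sum to one. A round lasts $\tau\ge1$ gradient steps, and the delay is $\Delta\in\{0,\dots,\tau\}$. In each round, the cloud sends the same vector to all devices and receives the weighted average of their models. We omit the scalar loss reports of [1], which serve there to select the output.

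### B. Machine Learning Model

The objective is $F=\sum_i\rho_iF_i$. The assumptions are those of [1].

**Assumption 1.** Each $F_i$ is convex, $L$-Lipschitz and $\beta$-smooth.

**Assumption 2.** $\|\nabla F_i(w)-\nabla F(w)\|\le\delta$ for all $i$ and $w$.

Throughout, $0<\eta<2/\beta$. The gradient step $G_i=\mathrm{id}-\eta\nabla F_i$ is then nonexpansive. Powers of $G_i$ denote composition, and $\Pi_U$ is the orthogonal projection onto a subspace $U$.

If a loss is a sum of functions on orthogonal subspaces, gradient descent treats the summands independently. An average cannot show which of these summands belong to the same device. The next definition accounts for this.

**Definition 1.** A *component* with *carrier* $U$ is a non-affine function $h=h\circ\Pi_U$ with $h(0)=0$ that does not split. That is, $U$ is not an orthogonal sum of nonzero subspaces $U_1,U_2$ with $h=h\circ\Pi_{U_1}+h\circ\Pi_{U_2}$.

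By splitting as long as possible, we can write
$$F_i=F_i(0)+\langle b_i,\cdot\rangle+\sum_{h\in\mathcal H_i}h,\tag{1}$$
where the carriers of the components in $\mathcal H_i$ are orthogonal to each other and to $b_i$. Fix any such decomposition for each device. The *weight* of a component $h$ in the population is $\sum_{i:\,h\in\mathcal H_i}\rho_i$. We call $F_i$ *irreducible* if $F_i-F_i(0)$ is a single component with carrier $\mathbb R^m$.

### C. Aggregation Strategies

Put $s=\tau-\Delta$ and $\gamma=1-\alpha$. A *session* starts all devices from a common model $v_0$ and then broadcasts $v_1,v_2,\dots$. The local models and their averages are
$$x_{i,0}=v_0,\qquad x_{i,k}=G_i^{s}\big(\alpha v_k+\gamma\,G_i^{\Delta}(x_{i,k-1})\big),\qquad \bar w_k=\sum_i\rho_ix_{i,k}.\tag{2}$$
In the notation of [1], $x_{i,k}=\mathbf w_i(k\tau-\Delta)$, and `FedDelAvg` is the choice $v_k=\bar w_{k-1}$.

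A *strategy* runs one or more sessions, with $K$ rounds in total. It chooses the vectors $v_k$ and an output $\hat w$ as arbitrary functions of the averages seen so far. Two populations are *indistinguishable* if they produce the same averages in every session.

Fix $m,N,L,\beta,\delta$ and a radius $D$. The best achievable gap is
$$\mathcal E(K)=\inf_{\text{strategies}}\ \sup_{\text{populations}}\ \big[F(\hat w)-\min F\big].$$
The supremum is over populations that satisfy Assumptions 1 and 2 and for which $F$ has a minimizer of norm at most $D$.

## III. Identifiability Analysis of `FedDelAvg`

### A. Optimality Gap and Identifiability

The first result shows that the limiting gap depends discontinuously on $\alpha$.

**Theorem 1.**

(a) *If $0<\alpha<1$, then $\lim_{K\to\infty}\mathcal E(K)=0$ for every $\tau$ and $\Delta$. The broadcasts can be fixed in advance.*

(b) *If $\alpha=1$, $s\ge2$, $N\ge2$, $0<\delta\le L$ and $D\ge\eta s\delta$, then for every $K$,*
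$$\mathcal E(K)\ \ge\ c\,\delta^2\min\{\beta\eta^2s^2,\ \eta s\},$$
*where $c>0$ is an absolute constant. The bound also holds in expectation for randomized strategies.*

When $\alpha=1$ and $s=1$, each average is an exact gradient step on $F$, so the restriction $s\ge2$ is needed. When $\eta\beta s\le1$, the bound in (b) has the order of the drift term in the known upper bounds for local gradient descent [6].

Part (a) follows from an exact description of what the averages reveal.

**Theorem 2.** *Let $0<\alpha<1$. Two finite populations satisfying Assumption 1, possibly of different sizes, are indistinguishable if and only if both of the following hold:*

1. *every component has the same weight in the two populations;*
2. *the mean linear term $\sum_i\rho_ib_i$ is the same in the two populations.*

*In particular, the averages determine $\nabla F$. They also determine the gradient of every irreducible local loss of positive weight, together with the total weight of the devices that share it.*

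The criterion does not involve $\alpha$, $\tau$, $\Delta$ or $\eta$. Any amount of local memory exposes the individual losses, even under perfectly secure aggregation. Section IV shows that binary logistic losses are irreducible under a mild condition on the features.

These theorems concern information rather than efficiency. The proof of Theorem 1(a) gives no rate, and the number of rounds it requires may depend on $m$ and $N$.

### B. Proof of Theorems 1 and 2

We state the supporting results here and prove them in Appendix A. Points of $(\mathbb R^m)^n$ are written $z=(z_1,\dots,z_n)$. We identify $y\in\mathbb R^m$ with the *diagonal* point $(y,\dots,y)$.

**Lemma 1.** *Let $W(y,t)=\sum_{i=1}^n\psi_i(y+tz_i)$, where $\psi_i:\mathbb R^m\to\mathbb R$ are arbitrary functions. If $\sup_y|W(y,t)|\to0$ as $t\to+\infty$, then $W\equiv0$.*

In words, a nonzero finite sum of traveling waves cannot fade away. The proof uses the differencing device familiar from the Darmois–Skitovich theorem [18]. The lemma leads to the following rigidity statement, which is the main step.

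**Proposition 1.** *Let $\mathcal R$ be a family of $n$-tuples of Lipschitz functions $\mathbb R^m\to\mathbb R$, and let*
$$C=\Big\{z:\ \sum_i\phi_i(y+z_i)=0\ \text{ for all } y\in\mathbb R^m,\ \phi\in\mathcal R\Big\}.\tag{3}$$
*Suppose that $C$ is nonempty and that $\gamma C\subseteq C$ for some $\gamma\in(0,1)$. Then:*

(a) *$C$ is a finite union of linear subspaces, and each maximal one contains the diagonal.*

(b) *Let $\Psi(z)=(\Psi_1(z_1),\dots,\Psi_n(z_n))$ be continuous, with $\Psi-\mathrm{id}$ bounded and $\Psi(C)\subseteq C$. Then $\Psi$ maps each maximal subspace of $C$ into itself.*

Proposition 1 will give a subspace that is invariant under a whole round of gradient steps. The next lemma passes from a round to a single step.

**Lemma 2.** *Let $G$ be the gradient step of a convex, Lipschitz, $\beta$-smooth function. If a linear subspace $E$ satisfies $G^\tau(E)\subseteq E$, then $G(E)=E$.*

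The proof interpolates linearly at the far end of an orbit, as in the classical construction of fractional iterates in one variable [19].

Now list the devices of two populations together as $f_1,\dots,f_n$. Let $\mathbf f(z)=\sum_if_i(z_i)$ and $\mathbf G=\mathrm{id}-\eta\nabla\mathbf f$. Let $\ell(z)\in\mathbb R^m$ be the weighted average of $z$ over the first population minus that over the second.

**Proposition 2.** *Let $0<\alpha<1$, and let the two populations satisfy Assumption 1 and be indistinguishable. Then some linear subspace $E$ contains the diagonal and satisfies $\nabla\mathbf f(E)\subseteq E$ and $\ell(E)=\{0\}$.*

For diagonal $y$, this gives $\ell(\nabla\mathbf f(y))=0$. The two global losses therefore have the same gradient. The subspace also separates the components.

**Lemma 3.** *Under Assumption 1, if a subspace as in Proposition 2 exists, then every component has the same weight in the two populations.*

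The lower bound needs a way to prescribe a change in the $s$-step map of a device. Let $s\ge2$, $a>0$, $0<\eta\lambda s\le1/8$ and $\sigma=1-\eta\lambda$. Let $f$ be the Huber loss on $\mathbb R$ with $f'(x)=\lambda x$ on $[-2a,2a]$ and $f'=\pm2a\lambda$ outside. Let $G$ be its gradient step.

**Lemma 4.** *Let $u$ be smooth and supported in $[\sigma^sb,b]$, where $0<b\le3a/2$. Suppose that $|u'(x)|\le1/4$ and $|xu''(x)|\le1/4$. Then there is a convex $f_u$ such that:*

1. *$f_u'=f'$ outside $(0,2a)$, and the slopes of $f_u'$ on $[-2a,2a]$ lie in $[\lambda/2,3\lambda/2]$;*
2. *the $s$-step gradient map of $f_u$ is $G^s+u\circ G^s$;*
3. *$f_u'(a)=\lambda a-u(\sigma a)/\eta$, provided that $u(a)=0$ and $\sigma a\ge\sigma^sb$.*

These results combine as follows. Proposition 2 and Lemma 3 give the hard direction of Theorem 2. Compactness of the class of losses then gives Theorem 1(a). For Theorem 1(b), we apply Lemma 4 to two devices so that the changes cancel in the average while the optimum moves.

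## IV. Evaluation on Two Learning Tasks

We now treat the two losses that [1] uses as examples. Both results are analytical, and both assume $0<\alpha<1$.

**Logistic regression.** Let $F_i(w)=D_i^{-1}\sum_{j=1}^{D_i}\log(1+e^{-\langle a_{ij},w\rangle})$, where the labels are absorbed into the features $a_{ij}$, and let $\rho_i\propto D_i$. The general proof uses very large broadcasts. Here the cloud can stay arbitrarily close to the prescribed algorithm.

**Proposition 3.** *Fix $m$, $N$, a bound on the $D_i$, a bound $\|a_{ij}\|\le B$ with $\eta<8/B^2$, and any $\varepsilon>0$. There is a finite list of finite sessions of the form*
$$v_0=e_0,\qquad v_k=\bar w_{k-1}+e_k,$$
*with preassigned offsets $\|e_k\|\le\varepsilon$, whose averages determine $F$ and all component weights exactly within this family.*

*Moreover, $F_i$ is irreducible if its nonzero features span $\mathbb R^m$ and cannot be divided into two nonempty, mutually orthogonal groups.*

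**Least squares.** Quadratic losses are not Lipschitz, but they admit an explicit procedure. Let $\Delta<\tau$ and
$$Q(x)=\sum_{j=0}^{s-1}x^{j/\tau}+\gamma\sum_{j=s}^{\tau-1}x^{j/\tau}.$$
Let $p(x)=\sum_{k<r}p_kx^k$ be the Taylor polynomial of $1/Q$ at $x=1$, of degree $r-1$. The cloud runs an $r$-round session with $v_0=\dots=v_r=w$ and forms
$$\hat g(w)=\sum_{k=0}^{r-1}\frac{p_k}{\eta\gamma^k}\,(\bar w_k-\bar w_{k+1}).\tag{4}$$

**Proposition 4.** *Let the $F_i$ be convex, $\beta$-smooth quadratics, let $\eta\beta<1$, and put $\vartheta=1-(1-\eta\beta)^\tau$. Then*
$$\|\hat g(w)-\nabla F(w)\|\le\frac{\tau\,\vartheta^{\,r}}{1-\vartheta}\sum_i\rho_i\|\nabla F_i(w)\|.$$

The error decays geometrically in the session length, at a rate independent of $m$ and $N$. Since $\vartheta\le\eta\beta\tau$, each further round cancels one more order of the drift.

## V. Conclusion

The local weight in `FedDelAvg` was introduced to compensate for delay, but it also decides what the cloud can know. Under the assumptions of [1], every $\alpha\in(0,1)$ lets the cloud approach the exact optimum and identify the local losses up to the ambiguity in Theorem 2. At $\alpha=1$, the averages do not even determine the optimum. It remains open to find the rate in Theorem 1(a), to decide whether a single session suffices, and to treat stochastic gradients.

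## Appendix A

Let $\chi$ be the standard Gaussian density on $\mathbb R^m$. Convolution with $\chi$ turns a Lipschitz function into the restriction of an entire function. It is injective on tempered distributions, because the Fourier transform of $\chi$ has no zeros.

### A. Proof of Lemma 1

We use induction on $n$, the case $n=0$ being trivial. For fixed $h\in\mathbb R$,
$$W(y-hz_n,t+h)-W(y,t)=\sum_{i<n}\big[\psi_i\big(y+tz_i+h(z_i-z_n)\big)-\psi_i(y+tz_i)\big].$$
This is a sum of the same form with $n-1$ terms, and it tends to zero uniformly in $y$ as $t\to+\infty$. By induction, it vanishes identically. Hence $W(y,t)=W(y-hz_n,t+h)$ for every $h$. Letting $h\to+\infty$ gives $W(y,t)=0$. ∎

### B. Proof of Proposition 1

*Step 1: $C$ is an algebraic cone.* The set $C$ is the common zero set of the entire functions
$$P(z)=\sum_i(\phi_i*\chi)(y+z_i),\qquad y\in\mathbb R^m,\ \phi\in\mathcal R.$$
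If $z\in C$, then $P(\gamma^kz)=0$ for all $k\ge0$. The entire function $t\mapsto P(tz)$ therefore vanishes, so every homogeneous Taylor part of $P$ vanishes at $z$. Conversely, if all these parts vanish at $z$, so does $P$. Thus $C$ is the zero set of a family of homogeneous polynomials. In particular, $tC\subseteq C$ for every real $t$.

*Step 2: $C$ is a finite union of subspaces.* A real algebraic set is a finite disjoint union of connected analytic submanifolds, called strata, with the following property: a stratum that meets the closure of another lies in that closure and has smaller dimension [20, §9.1]. The strata that lie in the closure of no other stratum are therefore open in $C$, and their union is dense in $C$.

Let $M$ be such a stratum, let $z\in M$, and let $x\in T_zM$. Take a curve $z(u)=z+ux+o(u)$ in $M$. By Step 1, as $t\to+\infty$,
$$t\,z(1/t)=tz+x+o(1)\in C.$$
Since the $\phi_i$ are Lipschitz, it follows that
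$$\sup_y\Big|\sum_i\phi_i(y+x_i+tz_i)\Big|\to0\qquad\text{for each }\phi\in\mathcal R.$$
Lemma 1 gives $x+tz\in C$ for all $t$. So the subspace $E_z=T_zM+\mathbb Rz$ lies in $C$.

Near $z$, the set $C$ coincides with $M$. A neighborhood of $z$ in $E_z$ therefore lies in $M$. Since $\dim E_z\ge\dim M$, the sets $M$ and $E_z$ coincide near $z$. Hence $E_z$ is locally constant on the connected set $M$, and so equals a single subspace $E_M\supseteq M$. By density, $C$ is the union of the finitely many $E_M$.

Any subspace contained in a finite union of real subspaces lies in one of them. By (3), $C$ is invariant under diagonal translations, so each maximal subspace contains the diagonal. This proves (a).

*Step 3: invariance.* Let $E$ be a maximal subspace, and let $z\in E$ lie in no other maximal subspace. Such points are dense in $E$. Every other maximal subspace $E'$ contains the diagonal, so
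$$\operatorname{dist}(y+tz,E')=|t|\operatorname{dist}(z,E')\qquad\text{for all }y\in\mathbb R^m.$$
Since $\Psi-\mathrm{id}$ is bounded, $\Psi(y+tz)$ avoids every such $E'$ once $t$ is large, uniformly in $y$. It lies in $C$, and therefore in $E$.

For any $\nu\in E^\perp$, the function $\sum_i\langle\nu_i,\Psi_i(y+tz_i)\rangle$ thus vanishes for all $y$ and all large $t$. By Lemma 1, it also vanishes at $(y,t)=(0,1)$. Hence $\Psi(z)\in E$, and continuity gives $\Psi(E)\subseteq E$. ∎

### C. Proof of Lemma 2

A continuous map $S:E\to E$ with $S-\mathrm{id}$ bounded is onto. Indeed, for $z\in E$, the map $x\mapsto z+x-S(x)$ has bounded range, so it has a fixed point by Brouwer's theorem.

Fix $z\in E$. Applying this observation repeatedly to $G^\tau$ gives an orbit $(x_j)_{j\le0}$ with
$$x_0=z,\qquad x_{j+1}=G(x_j),\qquad x_{-k\tau}\in E\quad(k\ge0).$$
Let $d_j$ be the gradient at $x_j$. Cocoercivity gives $\langle d_j-d_{j+1},\eta d_j\rangle\ge\|d_j-d_{j+1}\|^2/\beta$, and hence
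$$\|d_j\|^2-\|d_{j+1}\|^2\ge\Big(\frac2{\eta\beta}-1\Big)\|d_j-d_{j+1}\|^2.$$
The left side telescopes and the gradients are bounded. Therefore $\|d_j-d_{j+1}\|\to0$ as $j\to-\infty$.

Consider the points
$$\tilde x_k=x_{-k\tau}+\frac{x_{-(k-1)\tau}-x_{-k\tau}}{\tau}=x_{-k\tau}-\frac\eta\tau\sum_{j=0}^{\tau-1}d_{-k\tau+j}.$$
They lie in $E$ and satisfy $\|\tilde x_k-G(x_{-k\tau})\|\to0$. The map $G^{k\tau}$ is nonexpansive, preserves $E$, and sends $G(x_{-k\tau})$ to $G(z)$. Thus
$$G(z)=\lim_{k\to\infty}G^{k\tau}(\tilde x_k)\in E.$$
So $G(E)\subseteq E$, and the first paragraph gives equality. ∎

### D. Proof of Proposition 2

*Step 1: states that produce equal averages.* Immediately after successive synchronizations, the joint state in (2) is
$$z^{(1)}=\alpha v_1+\gamma\mathbf G^\Delta(v_0),\qquad z^{(k+1)}=\alpha v_{k+1}+\gamma\mathbf G^\tau(z^{(k)}).$$
The $k$th averages of the two populations differ by $\ell(\mathbf G^sz^{(k)})$.

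Let $Z$ be the set of all $z$ such that
$$\ell\big(\mathbf G^s\Phi(z+y)\big)=0$$
for every diagonal $y$ and every finite composition $\Phi$, possibly empty, of maps $x\mapsto y'+\gamma\mathbf G^\tau(x)$ with $y'$ diagonal.

Each $\mathbf G^s\Phi$ is Lipschitz and acts on the devices separately. Hence $Z$, and every translate of $Z$, has the form (3). The set $Z$ is closed and invariant under diagonal translations. Moreover,
$$\gamma\mathbf G^\tau(Z)\subseteq Z,\qquad \gamma\mathbf G^\Delta(v_0)\in Z\quad\text{for all }v_0\in\mathbb R^m.\tag{5}$$
The first relation holds by definition. The second is indistinguishability, since $\alpha>0$ makes the vectors $\alpha v_k$ arbitrary.

*Step 2: distant broadcasts.* As $R\to\infty$, the convex functions $x\mapsto f_i(Rx)/R$ converge pointwise to a finite convex function $f_i^\infty$. Such a function is differentiable almost everywhere. Choose a point $e$ at which all the $f_i^\infty$ are differentiable, and put $g=(\nabla f_i^\infty(e))_i$.

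If finite convex functions converge pointwise and the limit is differentiable at $e$, then their gradients at any points tending to $e$ converge to the gradient of the limit [21, Theorem 24.5]. Thus $\nabla f_i(Re+x)\to g_i$, uniformly for $x$ in bounded sets. Consequently, for each fixed $j$ and $z$,
$$\mathbf G^j(z+Re)-Re\to z-j\eta g.$$
Apply (5) at $z+Re$ and at $v_0=Re$, subtract the diagonal vector $\gamma Re$, and let $R\to\infty$. We obtain
$$\gamma(z-\eta\tau g)\in Z\quad\text{for all }z\in Z,\qquad -\gamma\eta\Delta g\in Z.\tag{6}$$

*Step 3: the subspace.* Put $\xi=-(\gamma\eta\tau/\alpha)g$ and $C=Z-\xi$. Since $\xi=\gamma(\xi-\eta\tau g)$, (6) becomes
$$\gamma C\subseteq C,\qquad \gamma\eta(\tau/\alpha-\Delta)\,g\in C.$$
Proposition 1(a) applies. As $\gamma\eta(\tau/\alpha-\Delta)>0$, some maximal subspace $E$ of $C$ contains $g$, and hence contains $\xi$.

Let $\Psi(x)=\mathbf G^\tau(x+\xi)-\xi/\gamma$. By (5), $\gamma\Psi(C)\subseteq C$. Since $C$ is a cone, $\Psi(C)\subseteq C$. The losses are Lipschitz, so $\Psi-\mathrm{id}$ is bounded. Proposition 1(b) gives $\Psi(E)\subseteq E$. Because $\xi\in E$, this means $\mathbf G^\tau(E)\subseteq E$.

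Lemma 2, applied to $\mathbf f$, gives $\mathbf G(E)=E$, and so $\nabla\mathbf f(E)\subseteq E$. Finally, $E=E+\xi\subseteq Z$, so $\ell$ vanishes on $\mathbf G^s(E)=E$. ∎

### E. Proof of Lemma 3

For a component $h$ of one of the losses, with carrier $U$, put $H_h=\nabla^2(h*\chi)$. The matrix $H_h(w)$ is symmetric, vanishes on $U^\perp$, and depends only on $\Pi_Uw$. Since $h$ is not affine, $H_h\not\equiv0$. We need two facts.

(i) *No nonzero proper subspace $U_1$ of $U$ is invariant under all the $H_h(w)$.* Otherwise the mixed second derivatives of $h*\chi$ between $U_1$ and $U\cap U_1^\perp$ would vanish. The same would hold for $h$ in the sense of distributions, and $h$ would split.

(ii) *If $H_h(w+tu)=H_h(w)$ for all $w$ and $t$, then $\Pi_Uu=0$.* Indeed,
$$\nabla(h*\chi)(w+tu)-\nabla(h*\chi)(w)=tH_h(w)u$$
is bounded in $t$, so $H_h(w)u=0$ for all $w$. The common kernel of the $H_h(w)$ in $U$ is invariant and proper, so it is zero by (i).

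For $z\in E$ and diagonal $y$, we have $\nabla\mathbf f(z+y)\in E$. Integrate against $\chi(y)$ and differentiate in $z$ along $E$. This shows that $E$ is invariant under the matrices
$$\mathbf H(z)=\operatorname{diag}\big(\nabla^2(f_i*\chi)(z_i)\big)_{i=1}^n,\qquad z\in E.$$

Regard $(\mathbb R^m)^n$ as a module over the unital algebra that these matrices generate. By (1) and (i), it is a direct sum of simple modules. There is one for each component of each device, namely its carrier. The others are lines on which every $\mathbf H(z)$ is zero, and no such line is isomorphic to a carrier.

We claim that isomorphic carriers belong to equal components. Let $h$ be a component of $f_i$ with carrier $U$, and let $h'$ be a component of $f_j$ with carrier $U'$. If $T:U\to U'$ is a module isomorphism, then on $U'$,
$$H_{h'}(z_j)=TH_h(z_i)T^{-1}\qquad\text{for all }z\in E.\tag{7}$$
Diagonal $z$ give $H_{h'}(w)=TH_h(w)T^{-1}$. So $H_{h'}$ is invariant under translations in $U^\perp$, and (ii) gives $U'\subseteq U$. The dimensions agree, so $U'=U$.

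Now take $z=w+t\nabla\mathbf f(y)$ in (7), with $w$ and $y$ diagonal. Together with the diagonal case, this gives
$$H_{h'}\big(w+t\nabla f_j(y)\big)=H_{h'}\big(w+t\nabla f_i(y)\big).$$
By (ii), $\Pi_U\nabla f_i(y)=\Pi_U\nabla f_j(y)$ for every $y$. That is, $\nabla h=\nabla h'$, so $h=h'$. The claim follows.

A submodule of a semisimple module is the direct sum of its intersections with the isotypic parts, each of which collects the simple summands of one isomorphism class. The projection onto an isotypic part therefore preserves $E$.

By the claim, an isotypic part containing a carrier $U$ consists of copies of one component, held by a set $I$ of devices. Project a nonzero diagonal vector $y\in U$ onto this part and apply $\ell$. The result is $y$ times the difference between the weights of $I$ in the two populations. Since $\ell(E)=\{0\}$, this difference is zero. Summing over the isotypic parts that belong to a given component proves the lemma. ∎

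### F. Proof of Theorem 2

Suppose that the populations are indistinguishable. Proposition 2 and Lemma 3 give condition 1. Proposition 2 also shows that the global gradients agree. Subtracting the components in (1) then gives condition 2.

For the converse, fix a session and let $X_k[f]$ be the $k$th local model in (2) for the loss $f$. The recursion decouples over the orthogonal subspaces in (1). Hence
$$X_k[F_i]=X_k[0]-c_kb_i+\sum_{h\in\mathcal H_i}\big(X_k[h]-X_k[0]\big),$$
where the scalar $c_k$ depends only on $k,\eta,\alpha,\tau$ and $\Delta$. The weighted average of these vectors depends only on the component weights and on $\sum_i\rho_ib_i$. ∎

### G. Proof of Lemma 4

Define
$$J(x)=x+\sum_{j\ge0}\sigma^{js}u(\sigma^{-js}x),\qquad G_u=J\circ G\circ J^{-1},\qquad f_u'=\frac{\mathrm{id}-G_u}{\eta}.$$
The supports of the summands have disjoint interiors. So $J$ is an increasing homeomorphism that equals the identity outside $(0,b)$. On $(0,\infty)$ it satisfies $|J'-1|\le1/4$ and $|xJ''|\le1/4$.

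Since $b/\sigma<2a$, we have $G_u=G$ outside $(0,2a)$. For $0<x<2a$,
$$\big|G_u'(J(x))-\sigma\big|=\sigma\,\frac{|J'(\sigma x)-J'(x)|}{J'(x)}\le\frac{\sigma\ln(1/\sigma)}3\le\frac{\eta\lambda}3.$$
This proves statement 1, and with it the convexity of $f_u$.

For statement 2, use $G_u^s=J\circ G^s\circ J^{-1}$. For $x\le0$, nothing changes. On $(0,b]$ we have $J(\sigma^sx)=\sigma^sJ(x)$, so $G_u^s=G^s$ there, and $u\circ G^s=0$ there as well. For $x>b$ we have $J^{-1}(x)=x$ and $G^s(x)>\sigma^sb$. Since $J=\mathrm{id}+u$ on $[\sigma^sb,\infty)$, it follows that $G_u^s(x)=G^s(x)+u(G^s(x))$.

Under the conditions of statement 3, $J(a)=a$ and $G_u(a)=\sigma a+u(\sigma a)$. This gives the stated value of $f_u'(a)$. ∎

### H. Proof of Theorem 1

*Part (a).* Consider all tuples $(\rho_i,\nabla F_i)_{i\le N}$ that satisfy Assumption 1. By the Arzelà–Ascoli theorem, they form a compact set under locally uniform convergence. Each average in (2) is continuous in this tuple and in the broadcasts.

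Enumerate the finite sessions whose vectors $v_k$ are rational, and fix $\varepsilon>0$. We claim that, for some $j$, any two populations that agree on the first $j$ sessions have global losses $F,\tilde F$ with
$$\sup_{\|w\|\le D}\|\nabla F(w)-\nabla\tilde F(w)\|<\varepsilon.\tag{8}$$
Otherwise, choose a violating pair for each $j$ and pass to a convergent subsequence. The limiting pair agrees on every rational session, and hence on every session. It still violates (8), which contradicts Theorem 2.

The cloud runs these $j$ sessions and selects any admissible population that is consistent with the averages. It outputs a minimizer $\hat w$ of that population's loss $\tilde F$, with $\|\hat w\|\le D$. If $w^*$ minimizes $F$ and $\|w^*\|\le D$, then
$$F(\hat w)-F(w^*)\le(F-\tilde F)(\hat w)-(F-\tilde F)(w^*)\le2D\varepsilon.$$

*Part (b).* It suffices to treat $m=1$ and $N=2$, since we can add unused coordinates and duplicate devices. For $\alpha=1$, every average equals $\sum_i\rho_iG_i^s(v_k)$. We construct two populations for which this map is the same.

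Set
$$\lambda=\min\Big\{\frac\beta2,\frac1{8\eta s}\Big\},\qquad a=\frac\delta{2\lambda},\qquad\theta=\eta\lambda s\le\frac18.$$
Then $1-\theta\le\sigma^s\le1-\frac{15}{16}\theta$. Fix a smooth function $\psi$, supported in $[-\frac18,\frac58]$, with $\psi(t)=t$ on $[0,\frac12]$. For an absolute constant $c_0\in(0,1]$, put
$$u_1(x)=c_0\theta^2a\,\psi\Big(\frac{a-x}{\theta a}\Big),\qquad u_2(x)=u_1(2a\sigma^s-x).$$
Each $u_j$ is supported in an interval of length $\frac34\theta a$. The right endpoints are
$$b_1=a\big(1+\tfrac\theta8\big),\qquad b_2=a\big(2\sigma^s-1+\tfrac{5\theta}8\big).$$
Both lie in $[\frac45a,\frac32a]$, and $b_2<\sigma a$. Since $(1-\sigma^s)b_j\ge\frac34\theta a$, the $j$th interval lies in $[\sigma^sb_j,b_j]$. For $c_0$ small enough, the derivative bounds of Lemma 4 also hold.

Consider the two equally weighted populations
$$\big(f(a+w),\ f(a-w)\big)\qquad\text{and}\qquad\big(f_{u_1}(a+w),\ f_{u_2}(a-w)\big).$$
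All four losses are convex and $\beta$-smooth, with derivatives bounded by $\delta$. So Assumptions 1 and 2 hold.

By Lemma 4, the averaged $s$-step maps of the two populations differ by
$$\tfrac12\big[u_1(G^s(a+w))-u_2(G^s(a-w))\big].$$
For $|w|\le a$, this is zero by the definition of $u_2$. For $|w|>a$, one argument is negative and the other exceeds $2a\sigma^s>\frac32a$, so both terms vanish. The populations are therefore indistinguishable.

The first global loss is minimized at $0$. For the second, statement 3 of Lemma 4 gives
$$f_{u_1}'(a)=\lambda a(1-c_0\theta),\qquad f_{u_2}'(a)=\lambda a.$$
Its derivative at $0$ is thus $-c_0\theta\lambda a/2$. Both global losses have curvature in $[\lambda/2,3\lambda/2]$ on $[-a,a]$. Hence the second minimizer $\tilde w$ satisfies
$$c_0\theta a/3\le\tilde w\le c_0\theta a\le D,$$
where we used $\theta a=\eta s\delta/2$.

At any point of $[0,\tilde w]$, the two optimality gaps sum to at least $\lambda\tilde w^2/8$. By convexity, the same holds on all of $\mathbb R$. The output of a strategy has the same distribution under both populations. One of the two expected gaps is therefore at least
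$$\frac{\lambda\tilde w^2}{16}\ge\frac{c_0^2}{576}\,\lambda\eta^2s^2\delta^2.$$
Substituting the value of $\lambda$ completes the proof. ∎

### I. Proof of Proposition 3

The losses are $B$-Lipschitz and $B^2/4$-smooth, so Theorem 2 applies. Fix the sample counts of two populations. There are only finitely many choices, so it suffices to treat one.

For a session of the stated form, each coordinate of the difference of the two averages is real-analytic in the features and the offsets. Let the offsets range over all finite sequences with $\|e_k\|\le\varepsilon$. View the resulting differences as functions on a compact cube that contains all pairs of data sets.

The ring of germs of real-analytic functions along a compact cube is Noetherian [22]. Finitely many of these differences therefore generate the same ideal as all of them. We use the corresponding sessions.

If two populations agree on these sessions, they agree for all small offsets. By analyticity, they agree for all offsets. Every sequence of broadcasts arises from some offsets, so the populations are indistinguishable. Theorem 2 gives the first claim, since $F(0)=\log2$ fixes the additive constant.

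For the second claim, $F_i$ is not affine, so we may assume $m\ge2$. Suppose that $F_i$ splits over $U\oplus U^\perp$. Then $U$ is invariant under every Hessian of $F_i$. Given a nonzero feature $a_{ij}$, let $w\to\infty$ along a direction that is orthogonal to $a_{ij}$ but to no feature outside $\mathbb Ra_{ij}$. The Hessian tends to a positive multiple of $a_{ij}a_{ij}^{\mathsf T}$. Hence every feature lies in $U$ or in $U^\perp$, and the hypotheses force $U=\{0\}$ or $U=\mathbb R^m$. ∎

### J. Proof of Proposition 4

Let $A_i=I-\eta\nabla^2F_i$, which is positive definite. The first round of the session gives
$$x_{i,0}-x_{i,1}=\eta\Big(\sum_{j<s}A_i^j+\gamma\sum_{s\le j<\tau}A_i^j\Big)\nabla F_i(w)=\eta\,Q(A_i^\tau)\nabla F_i(w).$$
Every round applies the same affine map, whose linear part is $\gamma A_i^\tau$. Hence
$$x_{i,k}-x_{i,k+1}=\eta\gamma^kA_i^{k\tau}Q(A_i^\tau)\nabla F_i(w),$$
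and (4) becomes
$$\hat g(w)=\sum_i\rho_i\,p(A_i^\tau)\,Q(A_i^\tau)\,\nabla F_i(w).$$

On the complex disk $|x-1|<1$, every term of $Q$ has positive real part, and the first term equals $1$. So $|1/Q|\le1$ there. By Cauchy's estimate, the Taylor coefficients of $1/Q$ at $1$ have modulus at most $1$.

The spectrum of $A_i^\tau$ lies in $[1-\vartheta,1]$. On this interval $Q\le\tau$, so
$$|p(x)Q(x)-1|\le\tau\sum_{j\ge r}\vartheta^j=\frac{\tau\vartheta^r}{1-\vartheta}.$$
The spectral theorem and the triangle inequality give the bound. ∎
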